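# How much of the gauge field can stay quenched in a random matrix model of QCD at finite density

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Stephanov's random matrix model, with even matrix size $N$, we write the gauge field as a sum of two independent parts. The determinant is integrated exactly over one part, which carries a fraction $\delta$ of the variance. The other part stays quenched. We prove a lower bound on the relative variance of the resulting weight that holds for every such splitting. For small quark mass $m$, chemical potential $\mu$ and $\delta$, the variance is at least $\exp(\mathrm{const}\cdot N^{1/7})$ once $\mu$ exceeds $\sqrt{(m+\delta)/2}$, up to corrections of higher order. This onset is optimal to leading order: below it an explicit splitting has polynomial variance. At $m=0$ and $0<\mu<1$, integration over any $o(N^2)$ linear modes leaves the exponent of the sign problem unchanged. Polynomial variance at all $m$ and $\mu$ is impossible for $\delta\le0.236$ and is attained for $\delta\ge0.722$.

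## I. Introduction

A simulation of QCD at finite baryon density cannot put the complex fermion determinant into the sampling weight. Leaving it out gives the wrong physics: quenched lattice QCD has a transition near half the pion mass [1]. Stephanov explained this in a random matrix model [2]. Quenching brings in conjugate quarks, which condense with the ordinary ones at $\mu\approx\sqrt{m/2}$. The true transition of the massless model lies at $\mu^2=t_*$, where

$$1+t_*+\ln t_*=0,\qquad t_*=0.2784\ldots$$

One can restore the determinant as an observable, but the cancellations are exponential in $N$ [3]. The cost in configurations was measured in [4], and the average phase was computed in [5].

There is a middle course, familiar from multihit and multilevel methods [6]. One integrates the determinant over part of the gauge field and samples only the rest. A small, well chosen part might be expected to suffice. In a related two-matrix model, an average over a single rotation angle removes the sign problem [7]. We therefore ask how far the onset $\sqrt{m/2}$ can be moved, given the freedom to choose which linear modes are integrated. The results of [2–5] concern the unintegrated determinant, and we know of no earlier bound that covers an arbitrary choice of modes.

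Here we answer this question to leading order in small $m$ and $\delta$, using the variance of the weight as the criterion. The best possible onset is

$$\mu\approx\sqrt{(m+\delta)/2}.$$

Section III proves the lower bound for all splittings. Section IV shows that, at $m=0$, a vanishing fraction of the modes gains nothing on the exponential scale. Section V solves the matching example. Its effective potential, and its threshold $t_*$ at $m=0$, were found by Vanderheyden and Jackson in a different problem, the competition between chiral and diquark condensates [8]. We prove that this potential governs our example.

## II. The partially integrated determinant

Let $X$ be a complex $N\times N$ matrix with density proportional to $\exp(-N\,\mathrm{Tr}\,XX^\dagger)$, and put

$$H=\begin{pmatrix}0&X\\X^\dagger&0\end{pmatrix},\qquad \gamma_0=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad P=\det(m+\mu\gamma_0+iH),\qquad Z=\langle P\rangle .$$

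Throughout, $N$ is even and $m\ge0$, $\mu>0$ are fixed. The positive constants $C$ and $c_0$ may change from line to line but do not depend on $N$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

A *splitting* is a decomposition $X=X_1+X_2$ into independent centered random matrices. By Cramér's theorem both are Gaussian. Diagonalizing their covariances, we obtain

$$H_1=\sum_a\sqrt{t_a}\,g_aT_a,\qquad H_2=\sum_a\sqrt{1-t_a}\,g'_aT_a,\qquad 0\le t_a\le1 .$$

Here $g_a,g_a'$ are independent standard real Gaussians. The $2N^2$ matrices $T_a$ form an orthogonal basis of the Hermitian block off-diagonal matrices, with $\mathrm{Tr}\,T_a^2=1/N$. Both $T_a$ and $t_a$ may depend on $N$, $m$ and $\mu$. Integration over a linear subspace is the case $t_a\in\{0,1\}$.

We define the dynamical fraction, the weight and its relative second moment by

$$\delta=\frac1{2N^2}\sum_a(1-t_a),\qquad Q(X_1)=\langle P\rangle_{X_2},\qquad R=\frac{\langle|Q|^2\rangle}{Z^2}.$$

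The mean of $M$ independent samples of $Q$ estimates $Z$ with relative variance $(R-1)/M$. In the language of [2], $\langle|Q|^2\rangle$ is the partition function of a quark and a conjugate quark that share only the field $X_1$.

We use three standard identities. The first is the Hubbard–Stratonovich formula, as in [2,4]. For any complex block off-diagonal matrix $W$,

$$\langle\det(m+W+i\sqrt\tau H)\rangle=\langle\det(s+W)\rangle_s,\qquad s=|m+\sqrt\tau\,\xi|,\tag{1}$$

where $\xi$ is a complex Gaussian of variance $1/N$. The density of $s$ is at most $(2Ns/\tau)e^{-N(s-m)^2/\tau}$.

The second is its version for several flavors. Let the $X_\alpha$ be jointly complex Gaussian, independent from element to element, with $\langle X_{\alpha,ij}\bar X_{\beta,ij}\rangle=t_{\alpha\beta}/N\ge0$. Then

$$\Big\langle\prod_\alpha\det(m+\mu_\alpha\gamma_0+iH_\alpha)\Big\rangle=\big\langle{\det}^N K(m+\xi)\big\rangle,\qquad K(\sigma)=\begin{pmatrix}\sigma&\hat\mu\\ \hat\mu&\sigma^\dagger\end{pmatrix}.\tag{2}$$

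Here $\hat\mu=\mathrm{diag}(\mu_\alpha)$, and the $\xi_{\alpha\beta}$ are independent complex Gaussians of variance $t_{\alpha\beta}/N$. Each index $i=1,\dots,N$ of the Grassmann integral contributes one factor $\det K$. Complex conjugation of $P$ amounts to $\mu\to-\mu$.

The third is the Segal–Bargmann isometry [9], which sends Hermite polynomials to monomials. With standard complex Gaussians $w_a$, it gives

$$\langle|Q|^2\rangle=\langle|\tilde Q|^2\rangle_w,\qquad \tilde Q=\langle\det(m+\mu\gamma_0+iH+iW)\rangle_H,\qquad W=\sum_a\sqrt{t_a}\,w_aT_a.\tag{3}$$

Hall and Ho use a related second moment identity for characteristic polynomials [10].

Finally, let

$$\phi(s)=\ln|s^2-\mu^2|-(s-m)^2,\qquad F_0=\max\phi .$$

By (1), $Z=\langle(s^2-\mu^2)^N\rangle_s$, so $N^{-C}\le Ze^{-NF_0}\le N^C$. The function $\phi$ is strictly concave on $(\mu,\infty)$, and we call its maximizer there $r$. The *low density phase* is the region where $\phi(r)>\max_{[0,\mu)}\phi$. It contains all small $m$ and $\mu$. At $m=0$ it is the interval $\mu^2<t_*$, and $r^2=1+\mu^2$.

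## III. A lower bound for every splitting

**Theorem 1.** *Let $(m,\mu)$ be in the low density phase, and let $\delta_0\ge0$ satisfy*

$$(r^2+\mu^2+\delta_0-1)(r^2+\mu^2+\delta_0)<4r^2\mu^2.\tag{4}$$

*There is $c_0>0$ such that, for all large even $N$, every splitting with $\delta\le\delta_0$ has*

$$R\ge\exp(c_0N^{1/7}).$$

For $\delta_0=0$, equality in (4) gives the edge of the quenched spectrum of [2]. For $m=0$, condition (4) reads

$$2\mu^2(1-2\delta_0)>\delta_0(1+\delta_0).\tag{5}$$

We first show that no splitting can make the quark–conjugate quark ladder converge. We then show that the remaining diagrams cannot cancel a long ladder.

### The ladder

Put $G=(r+\mu\gamma_0)^{-1}$, which is positive, and let

$$V_a=\sqrt{t_a}\,G^{1/2}T_aG^{1/2},\qquad V=\sum_aw_aV_a,\qquad \Phi=\sum_aV_a\otimes\bar V_a,\qquad \Psi=\sum_a\bar V_a\otimes\bar V_a .$$

The matrices $V_a$, $\Phi$ and $\Psi$ are Hermitian. We may view $\Phi$ as the map $M\mapsto\sum_aV_aMV_a$. With $d=2N$ and $\kappa=2\|G\|^2$, Bessel's inequality gives

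$$\sum_a|\mathrm{Tr}\,V_aM|^2\le\frac\kappa d\,\|M\|_2^2\qquad\text{for all }M.\tag{6}$$

Test $\Phi$ on $M=G^{-1}(x+y\gamma_0)$ with real $x,y$. We have $\mathrm{Tr}\,\gamma_0T_a^2=0$ and $|\mathrm{Tr}(\gamma_0T_a)^2|\le1/N$. Also

$$\sum_a\mathrm{Tr}(\gamma_0T_a)^2=\langle\mathrm{Tr}(X^2+X^{\dagger2})\rangle=0,$$

so $\sum_at_a\mathrm{Tr}(\gamma_0T_a)^2\ge-2N\delta$. Hence

$$\mathrm{Tr}\,M\Phi(M)\ge2N[(1-\delta_0)x^2-\delta_0y^2],\qquad \mathrm{Tr}\,M^2=2N[(r^2+\mu^2)(x^2+y^2)+4r\mu xy].$$

Condition (4) says that the difference of the two forms in brackets has negative determinant. The first therefore exceeds the second for some $x,y$, and

$$\lambda:=\|\Phi\|\ge\lambda_0>1,\tag{7}$$

where $\lambda_0$ depends only on $m$, $\mu$ and $\delta_0$.

### The remaining diagrams

Let $e_k(M)$ be the part of degree $k$ of $\det(1+M)$. We correlate the determinant with one long quark loop, $\chi=\mathrm{Tr}\,V^k$. Loops control the fluctuations of spin glass partition functions in a similar way [11]. That a bound like (6) suppresses crossed diagrams is the idea of [12]. The estimate of a diagram by a product of operator norms follows [13].

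**Lemma 1.** *Let Hermitian $d\times d$ matrices $V_a$ satisfy (6) with fixed $\kappa$, and let $\lambda\ge1$. Let $k$ be even, with $k\to\infty$ and $k=o(d^{1/6})$. Put $S=\mathrm{Tr}\,\Phi^k+\mathrm{Tr}\,\Psi^k$, so that $S\ge\lambda^k$. Then, uniformly in the $V_a$ and in matrices $B$ with $\|B-1\|\le k^{-2}$,*

$$\langle\bar\chi\,e_k(BV)\rangle=-S\,(1+o(1)),\qquad\langle|\chi|^2\rangle=kS\,(1+o(1)).$$

*For arbitrary $B$ one has $|\langle\bar\chi\,e_k(BV)\rangle|\le k!\,(\kappa\|B\|)^k$.*

*Proof.* For a permutation $\pi$ of $\mathbb Z_k$ define

$$D_\pi=\sum_{a_1,\dots,a_k}\mathrm{Tr}(\bar V_{a_1}\cdots\bar V_{a_k})\prod_{\text{cycles }(j,\pi j,\dots)}\mathrm{Tr}(BV_{a_j}BV_{a_{\pi j}}\cdots).$$

By Wick's theorem, $\langle\bar\chi e_k(BV)\rangle=\sum_\pi\mathrm{sgn}(\pi)D_\pi$. Likewise $\langle|\chi|^2\rangle$ is $k$ times the sum of $D_\pi$ over the $k$-cycles, at $B=1$.

We draw $D_\pi$ as a graph on $\mathbb Z_k$ with blue edges $\{j,j+1\}$ and red edges $\{j,\pi j\}$. Each vertex carries the tensor $J=\sum_aBV_a\otimes\bar V_a$, which has two red and two blue legs. By (6), the $d^2\times d^2$ matrix that $J$ defines from its blue legs to its red legs has norm at most $\kappa\|B\|/d$. This has three consequences.

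1. $\|J\|_2\le\kappa\|B\|$. In particular $\|\Phi\|_2,\|\Psi\|_2\le\kappa$.
2. As a map between one leg and the other three, $J$ has norm at most $\kappa\|B\|/\sqrt d$. Indeed, contracting one leg with a unit vector leaves a matrix of rank at most $d$ and norm at most $\kappa\|B\|/d$.
3. Joining the two red legs into a loop leaves a tensor of Hilbert–Schmidt norm at most $\kappa\|B\|/\sqrt d$.

We also need Haagerup's inequality [14],

$$\Big\|\sum A_a\otimes A'_a\Big\|^2\le\Big\|\sum A_a\otimes\bar A_a\Big\|\;\Big\|\sum A'_a\otimes\bar A'_a\Big\|.$$

It gives $\|\Psi\|\le\lambda$, and so a fourth bound.

4. As a map from one red–blue pair of legs to the other pair, $J$ has norm at most $\lambda\|B\|$.

Now order the vertices in any way. Contract the loop at each vertex that has one. Regard each tensor as a map from the edges leading to earlier vertices to the edges leading to later ones. Then $D_\pi$ is the composition of these maps, each tensored with an identity. So $|D_\pi|$ is at most the product of their norms. With bounds 1 and 3 this proves the last claim of the lemma.

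Call a blue edge *bare* if no red edge joins the same two vertices. Call a vertex a *corner* if it touches a bare edge, and let $v$ be the number of corners. Any other vertex $j$ has $\{\pi j,\pi^{-1}j\}=\{j-1,j+1\}$. Along a run of such vertices, $\pi$ is therefore a shift in one fixed direction.

If $v=0$, then $\pi$ is one of the two shifts $j\mapsto j\pm1$. Both have sign $-1$, and their values are $\mathrm{Tr}[(B\otimes1)\Phi]^k$ and $\mathrm{Tr}[\Psi(B^T\otimes1)]^k$. Replace the factors $B$ by $1$ one at a time, estimating two of the $k$ factors $\Phi$ or $\Psi$ in Hilbert–Schmidt norm. Since $\|B\|^k\le2$, each trace changes by at most $2\kappa^2\lambda^{k-2}/k$. The two values thus add up to $S+o(\lambda^k)$.

Otherwise $v\ge2$. The permutation is determined by the set of corners, the directions of at most $v$ runs, and its values at the corners. This leaves at most $\binom kv2^vv!\le(2k)^v$ permutations with $v$ corners.

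For one such permutation, replace each run by a double edge between the corners at its ends. Every corner is joined to some other corner by an odd number of edges, because it touches a bare edge. A corner without a loop has degree four, so it has either two or four neighbors of odd multiplicity.

Order the corners uniformly at random. The number of those neighbors that precede the given corner is uniform on $\{0,1,2\}$ or on $\{0,\dots,4\}$. It is odd with probability at least $1/3$, and then bound 2 applies. At a corner with a loop, bound 3 always applies. Hence in some order at least $v/3$ corners gain a factor $d^{-1/2}$.

Fix this order. Insert each run between its two corners, proceeding from the earlier corner to the later one. Bound 4 then applies at all its vertices, and

$$|D_\pi|\le\|B\|^k\lambda^{k-v}\kappa^vd^{-v/6}\le2\lambda^k(\kappa d^{-1/6})^v.$$

The total from all permutations with corners is at most $2\lambda^k\sum_{v\ge2}(2k\kappa d^{-1/6})^v=o(\lambda^k)$. ∎

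### Proof of Theorem 1

Let $k$ be the largest even integer not exceeding $N^{1/7}$. Homogeneous polynomials in $w$ of different degrees are orthogonal, so (1) and (3) give

$$\langle\bar\chi\tilde Q\rangle_w=i^k\Big\langle(s^2-\mu^2)^N\langle\bar\chi\,e_k(B_sV)\rangle_w\Big\rangle_s,\qquad B_s=(r+\mu\gamma_0)(s+\mu\gamma_0)^{-1}.\tag{8}$$

In a window $|s-r|\le c_0k^{-2}$ we have $\|B_s-1\|\le k^{-2}$, and the inner average is $-S(1+o(1))$.

Outside the window, $\phi(s)\le\phi(r)-c_0k^{-4}$, because we are in the low density phase. Apply the last claim of Lemma 1 to the matrix $(s^2-\mu^2)B_s$, whose norm is at most $C(1+s)$. The contribution of this region to (8) is at most

$$k!\int_{\text{outside}}2Ns\,[C(1+s)]^k\,e^{-k(s-m)^2}e^{(N-k)\phi(s)}\,ds\le N\,k!\,C^k\,e^{N\phi(r)-c_0N/k^4}.$$

This is $o(Z)$, since $N/k^4\ge N^{3/7}\gg k\ln k$. In the same way, the window carries all but $o(Z)$ of $Z$. Thus $|\langle\bar\chi\tilde Q\rangle|=ZS(1+o(1))$. The Cauchy–Schwarz inequality and (7) give

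$$R\ge\frac{|\langle\bar\chi\tilde Q\rangle|^2}{Z^2\langle|\chi|^2\rangle}\ge(1-o(1))\frac{\lambda_0^k}k .\qquad∎$$

## IV. Integration over few modes

When the dynamical fraction tends to zero, we can find the exponent exactly.

**Theorem 2.** *Let $m=0$ and $0<\mu<1$. For any sequence of splittings with $\delta\to0$ and any fixed $p>0$,*

$$\frac1{pN}\ln\langle|Q|^p\rangle\to\mu^2-1 .$$

The limit is the same as for the unintegrated determinant. In particular, for $\mu^2<t_*$ the average phase $Z/\langle|Q|\rangle$ remains $e^{-2\mu^2N+o(N)}$.

The proof deforms an arbitrary subspace into one spanned by matrix elements. Meshulam used an algebraic reduction of this kind to bound ranks in spaces of matrices [15].

*Proof.* For integer $n\ge1$, Jensen's inequality and Theorem 3(a) below, at $t=1$, give

$$\langle|Q|^{2n}\rangle\le\langle|P|^{2n}\rangle\le N^Ce^{2nN(\mu^2-1)}.$$

By Hölder's inequality it is enough to prove the matching lower bound for $p=2$.

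Let $X',Y'$ be the two blocks of $W$ in (3). Then

$$\tilde Q=f(X',Y'):=\langle\det(X+X'-i\mu)\det(X^\dagger+Y'-i\mu)\rangle_X .$$

By (1), $f$ is invariant under simultaneous conjugation of $X'$ and $Y'$. The covariance of $(X',Y')$, in units of $1/N$, has eigenvalues $t_a$.

Since $f$ is holomorphic, $\langle|f|^2\rangle$ increases with the covariance. Since $f$ has degree $2N$, multiplying the covariance by $1-\eta$ costs at most a factor $(1-\eta)^{2N}$. Fix $0<\eta<\mu^2/3$. At this cost we replace the covariance by the projection $\Pi$ onto the modes with $t_a\ge1-\eta$. Its codimension is $D\le2N^2\delta/\eta=o(N^2)$.

*Step 1: decoupling the matrix elements.* Give the site $(i,j)$, $i\ne j$, the variable $(X'_{ij},Y'_{ij})$ and the weight $\omega=2^i-2^j$. Treat the whole diagonal as one site of weight $0$. The weights are distinct, and we number the sites in order of decreasing weight.

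A block Cholesky decomposition writes the variables as $x_l=\sum_{h\le l}L_{lh}u_h$, with independent standard complex Gaussian vectors $u_h$. Here $L_{ll}L_{ll}^\dagger$ is the covariance of $x_l$ conditional on the earlier sites.

For $|z|=1$, replace $u_h$ by $z^{\omega_h}u_h$, and then multiply $x_l$ by $z^{-\omega_l}$. The first operation preserves the law. The second is a conjugation by a diagonal matrix and preserves $f$. The result is

$$x_l(z)=\sum_{h\le l}z^{\omega_h-\omega_l}L_{lh}u_h,$$

a polynomial in $z$. The mean of $|f(x(z))|^2$ over the unit circle is at least its value at $z=0$. So $\langle|f|^2\rangle$ can only decrease if we make the sites independent and give each its conditional covariance. We call these $2\times2$ covariances $\mathcal C_{ij}$. They satisfy $0\le\mathcal C_{ij}\le1$.

*Step 2: most $\mathcal C_{ij}$ are close to $1$.* Before Step 1, relabel the indices by a uniformly random permutation. Choose $\ell=o(N)$ with $D/\ell^2\to0$. For all but $O(\ell N)$ sites, $I=(i-\ell,i]$ and $I'=[j,j+\ell)$ are disjoint sets of indices. The site $(i,j)$ is the first one in the square $I\times I'$.

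Condition on all sites outside this square. The covariance of the square becomes the projection onto those vectors in the range of $\Pi$ that are supported in the square. Its trace is at least $2\ell^2-D$. Its $\ell^2$ diagonal blocks have the same law under the relabeling. The block at $(i,j)$ is at most $\mathcal C_{ij}$, since we have conditioned on more variables. So the mean of $\mathrm{Tr}(1-\mathcal C_{ij})$ is at most $D/\ell^2$.

Call a site *good* if $\mathcal C_{ij}\ge1-\eta$. For some labeling, all but $o(N^2)$ sites are good. At the cost of another factor $(1-\eta)^{2N}$, we give the good sites covariance $1$ and set all others, including the diagonal, to zero.

*Step 3: counting loops.* Let $k=N-\lfloor\mu^2N\rfloor+1$. Discard the $o(N)$ indices whose row or column has more than $\eta N$ bad sites. Choosing indices one at a time, we find at least

$$k^{-1}\prod_{j=0}^{k-1}(N-j-3\eta N)$$

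oriented $k$-cycles made of good sites.

A pair of such cycles defines a monomial, with $X'$ along the first cycle and $Y'$ along the second. These monomials are orthogonal, with squared norm $N^{-2k}$. The coefficient of one of them in $f$ is, up to sign, the average of the product of the two complementary principal minors. Let $q$ be the number of indices missed by both cycles. Expanding the minors in $\mu$, we find that the coefficient has modulus

$$\mu^{2(N-k)}\Big|\sum_{j=0}^q\frac{q!}{(q-j)!}(-N\mu^2)^{-j}\Big|\ge\frac{\mu^{2(N-k)}}{N\mu^2}.$$

The inequality holds because $q\le N\mu^2-1$, so the terms alternate and decrease. Summing over pairs of cycles gives

$$\liminf\frac1{2N}\ln\langle|Q|^2\rangle\ge2\ln(1-\eta)+\mu^2\ln\mu^2+\int_{\mu^2}^1\ln(x-3\eta)\,dx .$$

The right side tends to $\mu^2-1$ as $\eta\to0$. ∎

## V. The solution of the uniform splitting

Now let all $t_a=t\in(0,1]$, so that $\delta=1-t$. Define

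$$F_t=\max_{b,c\in\mathbb R}\Big[\ln|(b+ic)^2-\mu^2|-(b-m)^2-\frac{c^2}t\Big].\tag{9}$$

Here $b-m$ is the chiral condensate, and $c$ is the condensate that mixes quarks with conjugate quarks. Setting $c=0$ gives $F_0$. Up to normalization, the bracket is the potential of [8] for two colors, zero temperature and coupling ratio $t$.

**Theorem 3.**

*(a) For the uniform splitting and each integer $n\ge1$,*

$$N^{-C}\le e^{-2nNF_t}\langle|Q|^{2n}\rangle\le N^C .$$

*Moreover, $N^{-1}\ln|Q|\to F_t$ in probability. In particular, $R\le N^C$ whenever $F_t=F_0$.*

*(b) Suppose instead that each element of $X$ is independently assigned to $X_1$ with probability $t$, and otherwise to $X_2$. With probability tending to one, $\delta=1-t+o(1)$ and $\langle|Q|^2\rangle\le N^Ce^{2NF_t}$.*

*(c) At $m=0$, one has $F_t>F_0$ exactly when*

$$\frac{t\ln(1/t)}{1+t}<\mu^2<t.\tag{10}$$

*If $t\le t_*$, then $F_t=F_0$ for all $m$ and $\mu$.*

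The proof of (a) rests on the following bound, which shows that replica symmetry holds.

**Lemma 2.** *Let $s$ be real, and let $\hat\mu$ be a $2n\times2n$ diagonal matrix with entries $\pm\mu$. For every complex $2n\times2n$ matrix $\sigma$,*

$$\ln|\det K(\sigma)|-\frac{\|\sigma-s\|_2^2}t\le2nU(s),\qquad U(s)=\max_{\zeta\in\mathbb C}\Big[\ln|\zeta^2-\mu^2|-\frac{|\zeta-s|^2}t\Big].$$

*Proof.* Let $\zeta=b+ic$ be a maximizer, and put $\Lambda_\pm=(b\pm\mu)^2+c^2$. Varying $b$ and $c^2\ge0$ gives

$$\frac12\sum_\pm\frac{b\pm\mu}{\Lambda_\pm}=\frac{b-s}t,\qquad\frac12\sum_\pm\frac1{\Lambda_\pm}\le\frac1t,$$

with equality in the second relation if $c\ne0$.

Write $\sigma=b+\sigma'$ and $K=b+\mu\Gamma+\mathrm{diag}(\sigma',\sigma'^\dagger)$. The matrix $\Gamma$ is Hermitian and block off-diagonal, with $\Gamma^2=1$. Put

$$\Theta=[(b+\mu\Gamma)^2+c^2]^{-1/2}=\theta_0+\theta_1\Gamma,$$

so that $\theta_0^2+\theta_1^2\le1/t$. Applying $\ln x\le(x^2-1)/2$ to the singular values of $\Theta^{1/2}K\Theta^{1/2}$ gives

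$$\ln|\det K|\le n\ln(\Lambda_+\Lambda_-)-2n+\tfrac12\mathrm{Tr}\,\Theta K\Theta K^\dagger .$$

Expand the last term in $\sigma'$. Traces with an odd number of factors $\Gamma$ vanish. The constant term is $2n-2nc^2/t$. The linear term is $2(b-s)\,\mathrm{Re\,Tr}\,\sigma'/t$. The quadratic term is at most $(\theta_0^2+\theta_1^2)\|\sigma'\|_2^2\le\|\sigma'\|_2^2/t$. Their sum is at most $2n+(\|\sigma-s\|_2^2-2n|\zeta-s|^2)/t$, which proves the claim. ∎

*Proof of Theorem 3(a).* By (1), $Q=\langle\det(s+\mu\gamma_0+iH_1)\rangle_s$ with $s=|m+\sqrt\delta\,\xi|$. Use (2), and apply Lemma 2 to $N-1$ of its $N$ factors:

$$\langle|\det(s+\mu\gamma_0+iH_1)|^{2n}\rangle\le N^C(1+s)^{4n}e^{2n(N-1)U(s)}.$$

For $t=1$ this is the upper bound. For $t<1$ we have $\max_s[U(s)-(s-m)^2/\delta]=F_t$, and Minkowski's inequality gives the upper bound.

For the lower bound, use (2) with $t_{11}=t_{22}=1$, $t_{12}=t$ and $\hat\mu=\mathrm{diag}(\mu,-\mu)$:

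$$\langle|Q|^2\rangle=\frac{N^4}{\pi^4t^2}\int d\sigma\,\big[e^{-E(\sigma)}\det K(\sigma)\big]^N,\tag{11}$$

$$E(\sigma)=|\sigma_{11}-m|^2+|\sigma_{22}-m|^2+\frac{|\sigma_{12}|^2+|\sigma_{21}|^2}t .$$

Exchanging the block rows of $K$ gives a Hermitian matrix, so $\det K$ is real. As $N$ is even, the integrand is nonnegative. At $\sigma_{11}=\sigma_{22}=b$ and $\sigma_{12}=\sigma_{21}=ic$, with $(b,c)$ maximizing (9), the bracket has modulus $e^{2F_t}$. A ball of radius $1/N$ around this point gives the lower bound for $n=1$, and hence for all $n$. The same argument at any other point, compared with the upper bound, shows that

$$e^{-E(\sigma)}|\det K(\sigma)|\le e^{2F_t}\qquad\text{for all }\sigma.\tag{12}$$

For the typical value we combine moments with concentration, as in [16]. The Carbery–Wright inequality [17] implies that a nonzero complex polynomial $h$ of degree at most two in Gaussian variables satisfies

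$$\mathrm{Prob}\big(|h|\le\epsilon\langle|h|^2\rangle^{1/2}\big)\le C\sqrt\epsilon,$$

with an absolute constant. Together with Chebyshev's inequality, this shows that $\ln|h|-\langle\ln|h|\rangle$ has uniformly exponential tails.

The weight $Q$ has degree at most two in each of the $N$ independent columns of $X_1$. Revealing the columns one at a time therefore writes $\ln|Q|-\langle\ln|Q|\rangle$ as a sum of $N$ martingale differences with uniformly bounded conditional exponential moments. By Bernstein's inequality, its modulus exceeds $N^{2/3}$ with probability at most $2e^{-c_0N^{1/3}}$.

On the other hand, the moment bounds for $n=1,2$ and the Paley–Zygmund inequality give $|Q|\ge N^{-C}e^{NF_t}$ with probability at least $N^{-C}$. Hence $\langle\ln|Q|\rangle\ge NF_t-o(N)$. Jensen's inequality gives the reverse bound. ∎

*Proof of Theorem 3(b).* In each element $x=X_{ij}$, expand $P$ in the orthogonal functions $1,\ x,\ \bar x,\ |x|^2-1/N$. The uniform splitting multiplies their squared norms by $1,t,t,t^2$. The random assignment multiplies them on average by $1,t,t,t$. Writing $t=t^2+t(1-t)$ in the last entry, we find that the mean of $\langle|Q|^2\rangle$ over assignments is

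$$\sum_L\Big(\frac{t(1-t)}{N^2}\Big)^{|L|}\langle|Q_L|^2\rangle .$$

Here $L$ runs over sets of elements, and $Q_L$ is the weight that the uniform splitting produces from $\prod_{x\in L}\partial_x\partial_{\bar x}P$.

This derivative is either zero or, up to sign, a principal minor with $2|L|$ indices removed. So (11) holds for $Q_L$, with at most $2|L|$ of the factors $\det K$ replaced by $\det\sigma$, $\det\sigma^\dagger$ or $1$. By (12), $\langle|Q_L|^2\rangle\le N^CC^{|L|}e^{2NF_t}$. There are at most $N^{2l}/l!$ sets of size $l$, so the sum is at most $N^Ce^{2NF_t}$. Markov's inequality and the law of large numbers finish the proof. ∎

*Proof of Theorem 3(c).* Put

$$\psi(b)=\max_c\big[\ln|(b+ic)^2-\mu^2|-c^2/t\big]-b^2,$$

so that $F_t=\max_{b\ge0}[\psi(b)+2mb]-m^2$. The bracket defining $\psi$ is strictly concave in $c^2$. Hence the maximizing $c^2$ is unique, and $\psi$ is even and continuously differentiable.

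For $b\ge0$, the maximizer has $c\ne0$ exactly on the interval $\mathcal I$ where $(b^2-\mu^2)^2<t(b^2+\mu^2)$. This interval contains $\mu$. On each side of it, $\psi=\ln|b^2-\mu^2|-b^2$ is concave. On $\mathcal I$, the quantity $v=b^2+c^2+\mu^2$ obeys $v^2-4\mu^2b^2=tv$, and

$$\psi'(b)=\frac{2\delta}t\,b-\frac{4\mu^2}t\,\frac bv .$$

The function $y=b/v$ is concave in $b$, since its inverse $b=ty/(1-4\mu^2y^2)$ is convex and increasing. So $\psi''$ increases on $\mathcal I$. Also $\psi'/b$ increases strictly there, because $v$ does.

Let $m=0$. A critical point $b>0$ in $\mathcal I$ is then a minimum. Outside $\mathcal I$, the only possible critical point with $b>0$ is $\sqrt{1+\mu^2}$. Therefore

$$F_t=\max\{-1-\mu^2,\ \psi(0)\}.$$

For $\mu^2\ge t$ we have $\psi(0)=\ln\mu^2$. For $\mu^2<t$ we have $\psi(0)=\ln t-1+\mu^2/t>\ln\mu^2$. This gives (10).

Now let $m$ be arbitrary, and suppose that a maximizer $b_0$ lies in $\mathcal I$. Then $\psi''(b_0)\le0$, so $\psi$ is concave on $[-b_0,b_0]$. The tangents at $\pm b_0$ lie above the whole graph of $\psi$. Hence so does the tangent at any point between them.

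If $\mu^2<t$, the tangent at $0$ gives $\psi(0)\ge-1-\mu^2$. This forces $1+t+\ln t>0$, that is, $t>t_*$.

If $\mu^2\ge t$, take the tangent at $b_1=\inf\mathcal I<\mu$. The numbers $A_\pm=1/(\mu\pm b_1)$ satisfy $A_+^2+A_-^2=2/t$ and $A_+\le A_-$. The tangent inequality at $b_1+h$ implies

$$\ln|1-A_-h|+A_-h+\ln(1+A_+h)-A_+h\le h^2 .$$

Choose $h=x/A_-$ with $x=\sqrt{1+1/t_*}$. Since $\ln(1+y)-y$ decreases for $y>0$, the left side is at least $\ln(x^2-1)=1+t_*$. The right side is at most $tx^2=t(1+t_*)/t_*$. Thus $t\ge t_*$.

So $F_t=F_0$ for $t<t_*$, and by continuity also for $t=t_*$. ∎

We can now compare the example with the lower bound.

**Corollary.** *There are constants $C,\varepsilon_0>0$ such that the following holds for fixed $m,\delta,\mu$ with $\varepsilon=m+\delta+\mu^2\le\varepsilon_0$, and for large even $N$.*

- *If $2\mu^2>m+\delta+C\varepsilon^2$, every splitting with dynamical fraction at most $\delta$ has $R\ge\exp(c_0N^{1/7})$.*
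- *If $2\mu^2<m+\delta-C\varepsilon^2$, the uniform splitting with fraction $\delta$ has polynomially bounded $R$. So does the random assignment of elements, with probability tending to one.*

*Proof.* The equation $\phi'(r)=0$ gives $r^2-\mu^2=r/(r-m)=1+m+O(\varepsilon^2)$. The left side of (4) minus its right side is then $m+\delta-2\mu^2+O(\varepsilon^2)$. Theorem 1 gives the first claim.

For the second, let $(b,c)$ maximize (9), with $b\ge0$, and put $u=\sqrt{b^2+c^2}$. As $\varepsilon\to0$, the bracket tends to $2\ln u-u^2$, so $u\to1$. Vanishing of the radial derivative then gives $u=1+O(\varepsilon)$. The value at $(b,c)$ minus the value at $(u,0)$ is

$$\frac12\ln\Big(1+\frac{4\mu^2c^2}{(u^2-\mu^2)^2}\Big)-\frac{\delta c^2}t-2m(u-b)\le c^2\big[2\mu^2-\delta-m+O(\varepsilon^2)\big],$$

where we used $u-b\ge c^2/(2u)$. This is negative unless $c=0$. So $F_t=F_0$, and Theorem 3 applies. ∎

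## VI. Conclusions

The early onset found in [2] survives partial integration of the gauge field. For small parameters, a dynamical fraction $\delta$ postpones the growth of the variance at most as much as an extra quark mass $\delta$ would. To leading order, no choice of modes does better than a random set of matrix elements. At $m=0$, any $o(N^2)$ modes leave the whole exponential sign problem in place.

Equation (5) also shows that $\delta\le0.236$ is never enough to reach the true transition $\mu^2=t_*$ with polynomial variance. By Theorem 3, a fraction $1-t_*=0.7215\ldots$ is enough for all $m$ and $\mu$, and no smaller uniform fraction is. We have not determined the best fraction between these two numbers.

Theorem 1 has two further limitations. It gives $\exp(c_0N^{1/7})$, although we expect exponential growth, and it concerns the variance rather than the average phase. We have proved exponential growth only in the settings of Theorems 2 and 3. Our results also cover only additive splittings of the matrix model. Nonlinear averages such as those of [7], contour deformations and lattice QCD itself lie outside their scope.
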